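# A Short Proof of Validity and Finite Stopping for Fixed-Width Sequential Sampling in Stochastic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of Bayraksan and Pierre-Louis on fixed-width sequential sampling has two parts. The procedure returns an $\epsilon$-optimal solution with probability tending to one as $\epsilon \downarrow 0$, and it stops with probability one for each $\epsilon>0$. We prove the theorem in a few lines, without limit theorems for random indices. For the first part we assume, as the original proof does, that with probability one only finitely many candidate solutions are nonoptimal. The smallest inflation factor attached to such a candidate is then positive, and no tolerance below it can accept a nonoptimal solution. For the second part we keep the original consistency assumptions and allow any resampling frequency. An example shows that, under resampling, the first part is false if its assumption is read as a property of a single stream of observations. We also treat stochastic sample size schedules. There we prove validity when samples are nested or convergence is exponential, and finite stopping when the optimum is unique and averaged replication estimators are used.

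**Key words.** Stochastic programming; sample average approximation; sequential sampling; fixed-width stopping rules

## 1 Introduction

Let $X$ be a set of decisions, $\tilde\xi$ a random vector and $f$ a real-valued cost. The problem of interest is

$$z^*=\min_{x\in X} Ef(x,\tilde\xi). \tag{SP}$$

A *stream* is a sequence $\tilde\xi^1,\tilde\xi^2,\ldots$ of observations of $\tilde\xi$, usually independent, and all streams below have the same law. The first $n$ terms of a stream define the approximation

$$z_n^*=\min_{x\in X}\frac1n\sum_{i=1}^n f(x,\tilde\xi^i). \tag{SP$_n$}$$

Write $X^*$ and $X_n^*$ for the nonempty sets of minimizers of these problems, $x_n^*$ for a computed element of $X_n^*$, and $A_n$ for the event $\{X_n^*\subseteq X^*\}$. Bayraksan and Pierre-Louis [4] study problems with two properties:

(A1) With probability one (w.p.1), $A_n$ fails for only finitely many $n$.

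(A2) There are $C,\beta>0$ such that $1-P(A_n)\le Ce^{-\beta n}$ for all $n$.

Sufficient conditions for discrete and piecewise-linear problems appear in [10, 14].

The fully sequential procedure of [4] obtains candidate solutions from ever larger samples. It stops once a confidence bound on the optimality gap, increased by a positive inflation factor, is at most $\epsilon$. The main result, [4, Theorem 3], asserts asymptotic validity as $\epsilon\downarrow0$ and finite stopping for fixed $\epsilon$. Its proof of validity treats the stopping iteration as a random index. It argues that this index diverges w.p.1, establishes a limit theorem for randomly indexed sequences by a subsequence argument modeled on Richter [13], and applies that theorem to the optimality gaps.

Fixed-width rules with a safeguard against early termination go back to Chow and Robbins [6] and, in simulation, to Glynn and Whitt [7]; see [5] for recent developments. Sequential rules for stochastic programs were developed in [3, 11] and are surveyed in [9]. Pasupathy and Song [12] adapt the rule of [4] to inexactly solved approximations and refer to [4] for most of the stopping analysis. We know of no proof of the theorem other than the original one. Our argument controls all iterations at once instead of the one at which the procedure stops. That principle is familiar from the union bounds of [3, 11] and from confidence sequences, as used in [1].

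This paper differs from [4] in three ways. First, validity follows from the fact that finitely many positive numbers have a positive minimum. Neither the divergence of the stopping iteration nor a random-index theorem is needed. The simplification lies here: our proof of finite stopping is the estimate of [4] in shorter form.

Second, we make one hypothesis explicit. The proof in [4] uses (A1) in the form "w.p.1, only finitely many candidates are nonoptimal," and we prove validity under exactly that condition. It follows from (A1) when the candidate samples are nested. When they are redrawn it need not follow, and we show that validity can then fail even though all the stated assumptions of [4] hold.

Third, we apply the same idea to the procedure with stochastic schedules [4, Theorem 7]. We obtain validity under (A1) with nested candidate samples, or under (A2). We obtain finite stopping under (A1) with a unique optimum and averaged replication estimators.

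Section 2 recalls the estimators. The main proof and the example are in §3, stochastic schedules are treated in §4, and §5 concludes.

## 2 Interval Estimators of the Optimality Gap

The optimality gap of $x\in X$ is $\mu_x=Ef(x,\tilde\xi)-z^*$. A sample of size $n$ yields a point estimator $G_n(x)\ge0$ and a sampling error $\upsilon_n^\alpha(x)\ge0$, and hence the interval $[0,\,G_n(x)+\upsilon_n^\alpha(x)]$ of nominal level $1-\alpha$. For sample sizes $n_k\to\infty$, the consistency assumptions of [4] are:

(A3) $\sup_{x\in X}|G_{n_k}(x)-\mu_x|\to0$ in probability.

(A4) $\sup_{x\in X}\upsilon_{n_k}^\alpha(x)\to0$ in probability.

As in [4], all quantities of this kind are taken to be measurable.

Our main theorem needs nothing more about the estimators, but §3.3 and §4 use the following ones from [2]. In the single replication procedure (SRP), $G_n(x)$ and $s_n^2(x)$ are the sample mean and sample variance of

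$$f(x,\tilde\xi^i)-f(x_n^*,\tilde\xi^i),\qquad i=1,\ldots,n,$$

where $x_n^*$ is computed from the same observations. The sampling error is $\upsilon_n^\alpha(x)=t_{n-1,\alpha}s_n(x)/\sqrt n$, where $t_{n-1,\alpha}$ is the $1-\alpha$ Student quantile and $\alpha<1/2$. The averaged $r$-replication procedure (ArRP) splits the sample into $r$ equal groups and averages their SRP means and variances. We let each observation keep its group when a sample is enlarged, so that each group is an initial segment of its own stream.

## 3 Fully Sequential Procedure

### 3.1 Description

The fully sequential procedure (FSP) draws on two independent streams, one for generating candidates and one for assessing them.

**FSP:**

*Input:* Deterministic sample sizes $\{m_k\}$ and $\{n_k\}$, an inflation factor $h$, a tolerance $\epsilon>0$, a level $\alpha$, and resampling frequencies $k_f^m,k_f^n\in\{1,2,\ldots,\infty\}$.

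*Output:* The candidate at which the test in step 3 is first passed.

0. (Initialize) Set $k=1$.
1. (Generate) Solve (SP$_{m_k}$) on the first stream and call the solution $\hat x_k$.
2. (Assess) From $n_k$ observations of the second stream, compute
$$W_k=G_{n_k}(\hat x_k)+\upsilon_{n_k}^\alpha(\hat x_k)+h(n_k).$$
3. (Test) If $W_k\le\epsilon$, return $\hat x_k$.
4. (Continue) Increase $k$ by one. Replace the first stream by an independent copy if $k_f^m$ divides $k$, and the second if $k_f^n$ divides $k$. Go to step 1.

An infinite frequency means that the stream is never replaced, so its samples are nested. The tolerance enters only in step 3. We may therefore define $\hat x_k$ and $W_k$ for all $k$, without reference to $\epsilon$, by omitting that step. The stopping iteration and the final sample sizes are

$$K(\epsilon)=\inf\{k:W_k\le\epsilon\},\qquad M(\epsilon)=m_{K(\epsilon)},\qquad N(\epsilon)=n_{K(\epsilon)},$$

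and all three are infinite if the test is never passed.

The proof of [4, Theorem 3(i)] begins by invoking (A1) along the sequence of candidates, that is, in the following form:

(A1′) W.p.1, $\hat x_k\notin X^*$ for only finitely many $k$.

We compare (A1) and (A1′) in §3.3.

### 3.2 Asymptotic Validity and Finite Stopping

**Theorem 1** *Let $m_k\to\infty$ and $n_k\to\infty$, and let $h(n_k)$ be positive for all $k$ and tend to zero.*

*(i) Assume (A1′). Then*

$$\lim_{\epsilon\downarrow0}P\big(K(\epsilon)<\infty,\ \hat x_{K(\epsilon)}\notin X^*\big)=0.$$

*In particular, if FSP stops w.p.1 for each $\epsilon>0$, so that its output is defined, then $\lim_{\epsilon\downarrow0}P(\mu_{\hat x_{K(\epsilon)}}\le\epsilon)=1$.*

*(ii) Assume (A3), (A4), and either (A1) or (A1′). Then, for all resampling frequencies and all $\epsilon>0$,*

$$P(K(\epsilon)<\infty)=P(N(\epsilon)<\infty)=P(M(\epsilon)<\infty)=1.$$

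**Proof.** (i) Let $\eta=\inf\{h(n_k):\hat x_k\notin X^*\}$, with $\inf\emptyset=\infty$. By (A1′), w.p.1 this is an infimum of finitely many positive numbers, so $\eta>0$. If FSP returns a nonoptimal $\hat x_k$, then

$$\eta\le h(n_k)\le W_k\le\epsilon.$$

This has probability at most $P(\eta\le\epsilon)$, which decreases to $P(\eta=0)=0$ as $\epsilon\downarrow0$.

(ii) If $\hat x_k\in X^*$, then $\mu_{\hat x_k}=0$, and so

$$W_k\le R_k:=\sup_{x\in X}|G_{n_k}(x)-\mu_x|+\sup_{x\in X}\upsilon_{n_k}^\alpha(x)+h(n_k).$$

Hence, for every $k$,

$$P(K(\epsilon)=\infty)\le P(\hat x_k\notin X^*)+P(R_k>\epsilon).$$

Let $k\to\infty$. The first term tends to zero, directly under (A1′), and under (A1) because it is at most $1-P(A_{m_k})$. The second tends to zero by (A3), (A4) and $h(n_k)\to0$. Finally, $M(\epsilon)$ and $N(\epsilon)$ are finite whenever $K(\epsilon)$ is. ■

The proof uses neither the monotonicity of $m_k$, $n_k$ and $h$ assumed in [4] nor the independence of the two streams. It also gives the pathwise conclusion reached in the original proof: every tolerance below $\eta$ can return only an exactly optimal solution.

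### 3.3 Effect of Resampling

Assumption (A1) concerns a single stream, whereas FSP with $k_f^m<\infty$ may use infinitely many. It is known that convergence w.p.1 under repeated resampling calls for growth conditions on the sample sizes [8]. Here a mild condition suffices.

**Proposition 2** *Let $m_k\to\infty$. Then (A1′) holds in each of the following cases:*

*(i) (A1) holds and $k_f^m=\infty$;*

*(ii) (A2) holds and $\sum_k e^{-\beta m_k}<\infty$, with any $k_f^m$.*

**Proof.** In case (i) all candidates come from one stream, and $\hat x_k\in X^*$ whenever $A_{m_k}$ occurs. In case (ii), $\sum_kP(\hat x_k\notin X^*)\le C\sum_k e^{-\beta m_k}<\infty$, and the Borel–Cantelli lemma applies. ■

The series converges for every strictly increasing schedule, including those in the experiments of [4]. It also converges for the schedules of [4, Proposition 4(i)].

The next result shows that (A1′) cannot be replaced by (A1) in Theorem 1(i). Thus [4, Theorem 3(i)], if read with the single-stream meaning of (A1) and with arbitrary resampling, is false. The example plays no part in the proof of Theorem 1.

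**Proposition 3** *There are a problem and a nondecreasing schedule $m_k=n_k\to\infty$ for which (A1)–(A4) hold with i.i.d. sampling and SRP, but FSP with $h(n)=1/\sqrt n$ and $k_f^m=k_f^n=1$ satisfies*

$$\liminf_{\epsilon\downarrow0}P\big(\mu_{\hat x_{K(\epsilon)}}\le\epsilon\big)=0.$$

**Proof.** Let $X\subset\mathbb R^3$ consist of the circle $\{x_1^2+x_2^2=1,\ x_3=0\}$ and the point $b=(0,0,1)$. Let $\tilde\xi$ be normal with mean $b$ and identity covariance, and put $f(x,\tilde\xi)=x\cdot\tilde\xi$. Then $\mu_x=x_3$, so $X^*$ is the circle and $\mu_b=1$.

Let $\bar\xi_n$ and $S_n$ be the sample mean and sample covariance. The minimum of $x\cdot\bar\xi_n$ over the circle is nonpositive, so $A_n$ can fail only if the third coordinate of $\bar\xi_n$ is nonpositive. This has probability at most $e^{-n/2}$, which gives (A2) and, by the Borel–Cantelli lemma, (A1). Since all points of $X$ are unit vectors,

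$$|G_n(x)-\mu_x|\le2\|\bar\xi_n-b\|,\qquad s_n^2(x)\le4\operatorname{tr}S_n\qquad(x\in X).$$

The law of large numbers gives (A3) and (A4). By Theorem 1(ii), FSP stops w.p.1.

The vector $\bar\xi_n$ has a positive density on $\mathbb R^3$. Hence (SP$_n$) has a unique solution w.p.1, this solution equals $b$ with some probability $p_n>0$, and it equals any given point of the circle with probability zero.

Let the schedule take each value $j=2,3,\ldots$ for $L_j=\lceil j/p_j^2\rceil$ consecutive iterations. Fix $j$ and set $\epsilon=1/\sqrt j<1$. Iterations with $n_k<j$ cannot pass the test. An iteration with $n_k=j$ passes only if $G_{n_k}(\hat x_k)=0$, that is, only if the candidate also solves the assessment problem. The two samples are independent, so w.p.1 this happens only when both solutions equal $b$. Conversely, when both equal $b$, the gap and variance estimates vanish and the test is passed.

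Each of these $L_j$ iterations therefore accepts $b$ with probability $p_j^2$, independently of the others, and w.p.1 accepts nothing else. Consequently,

$$P\big(\mu_{\hat x_{K(\epsilon)}}\le\epsilon\big)\le(1-p_j^2)^{L_j}\le e^{-j}.$$

Letting $j\to\infty$ completes the proof. ■

## 4 Procedure with Stochastic Schedules

The sequential procedure with stochastic schedules (SSP) of [4] is FSP with $h(n)=1/\sqrt n$, a sampling error of the form $t_{n-1,\alpha}s_n(x)/\sqrt n$, and a common random size $N_k$ for both samples. It starts from a fixed $N_1\ge2$. If iteration $k$ fails the test, $N_{k+1}$ is the least integer $n$, or the least multiple of $r$ under ArRP, such that

$$\frac{N_kG_{N_k}(\hat x_k)}{n}+\frac{t_{N_k-1,\alpha}s_{N_k}(\hat x_k)+1}{\sqrt n}\le\epsilon. \tag{1}$$

Let $K'(\epsilon)$ be the stopping iteration.

The left side of (1) decreases to zero in $n$, exceeds $\epsilon$ at $n=N_k$, and is at least $1/\sqrt n$. So $N_{k+1}$ is finite, $N_{k+1}>N_k$ and $N_{k+1}\ge\epsilon^{-2}$. Passing the test at iteration $k$ also requires $N_k\ge\epsilon^{-2}$. Thus

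$$N_k\ge u_k:=\max\{k,\epsilon^{-2}\} \tag{2}$$

whenever SSP stops at iteration $k$, and whenever it reaches an iteration $k\ge2$.

Since the sample sizes now depend on $\epsilon$, we index nonoptimal solutions by sample size instead of by iteration. Put

$$q(u)=P(A_n\text{ fails for some }n\ge u).$$

This function is nonincreasing. Under (A1) it tends to zero, and under (A2) it decays geometrically. The stream behind each sample at iteration $k$ is determined by $k$ alone. Hence the probability that such a sample has size at least $u$ and yields a nonoptimal solution is at most $q(u)$, however its size depends on the data.

**Theorem 4** *Assume (A1).*

*(i) If $k_f^m=\infty$, or if (A2) holds, then*

$$\lim_{\epsilon\downarrow0}P\big(K'(\epsilon)<\infty,\ \hat x_{K'(\epsilon)}\notin X^*\big)=0.$$

*(ii) Suppose $X^*=\{x^*\}$ and SSP uses ArRP, with any resampling frequencies. Then, for each $\epsilon>0$, SSP stops w.p.1 with finite sample sizes. Moreover,*

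$$\lim_{\epsilon\downarrow0}P\big(K'(\epsilon)=2,\ \hat x_2=x^*\big)=1.$$

**Proof.** (i) If $k_f^m=\infty$, all candidates come from one stream, and (2) bounds the probability by $q(\epsilon^{-2})\to0$. In general, (2) bounds it by $\sum_kq(u_k)$. Under (A2) this sum tends to zero by dominated convergence, because $q(u_k)\le q(k)$ and $\sum_kq(k)<\infty$.

(ii) Suppose iteration $k\ge2$ is reached. It solves $r+1$ sampling problems, each of size at least $u_k/r$. If all of them yield $x^*$, the gap and variance estimates vanish. Then $W_k=1/\sqrt{N_k}\le\epsilon$ by (2), and SSP returns $x^*$. Therefore

$$P(\text{SSP reaches iteration }k\text{ and does not return }x^*\text{ there})\le(r+1)\,q(u_k/r).$$

Letting $k\to\infty$ gives $P(K'(\epsilon)=\infty)=0$, and every $N_k$ is finite. For $\epsilon<1/\sqrt{N_1}$, iteration 2 is always reached, so taking $k=2$ and $\epsilon\downarrow0$ gives the last assertion. ■

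Theorem 4 yields both conclusions of [4, Theorem 7] on the class of problems studied there, namely those satisfying (A1) and (A2). Part (i) of that theorem lists only (A1), but its proof treats the candidates as coming from one stream. We make no claim of validity when the candidates are resampled and neither (A2) nor the hypotheses of Theorem 4(ii) hold.

## 5 Conclusions

When only finitely many candidates are nonoptimal, a positive inflation factor keeps all of them from passing the test at small tolerances. When the estimators are uniformly consistent, a late candidate passes the test with high probability. These two observations prove the main theorem of [4]. If the candidate samples are redrawn, the hypothesis of the first observation has to be checked separately. Exponential convergence together with a strictly increasing schedule is enough for this, whereas exponential convergence with a merely nondecreasing schedule is not.
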